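# Current Status Data with Time-dependent Covariates: When the Monitoring Hazard Needs No Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of a marginal survival function from current status data. The hazard of being monitored is an unknown measurable function of time and of the current value of a covariate process, bounded away from zero and infinity. For every covariate process, with the conditional law of the survival time unrestricted, we show that uniformly consistent estimation is possible if and only if integration along the covariate path is a compact operator. It suffices that the covariate values at two different times have a joint density. A width of this operator bounds the minimax risk from both sides, and decides whether a polynomial rate is attainable.

We then consider covariates on a torus with exact roughness exponents $H_1,\dots,H_d$, such as fractional Brownian motions, stable processes and diffusions, and non-anticipating survival times with a bounded density. With $D=\sum H_i$, the minimax rate at a point is $n^{-1/3}$ if $D<2$, and $n^{-1/(1+D)}$ up to logarithmic factors if $D\ge2$. For $D<2$, under local conditions at the point, an isotonic estimator has a Chernoff limit.

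## 1 Introduction

In a current status study each subject is examined once, at a time $C$, to determine whether an event time $T$ has passed. A covariate process $X$ is recorded until the examination. The data are $n$ independent copies of $(C,\Delta,X^C)$, where $\Delta=1\{T\le C\}$ and $X^C$ is the stopped process. The parameter of interest is $S(t)=P(T>t)$.

If $C$ and $T$ are independent, maximum likelihood gives the rate $n^{-1/3}$ (Groeneboom and Wellner, 1992). For covariate-dependent monitoring, van der Laan and Robins (1998) proposed estimating equations, and van der Vaart and van der Laan (2006) recovered the cube root limit by isotonizing them. Their approach was developed further by Westling and Carone (2020), Cattaneo, Jansson and Nagasawa (2023) and Wolock et al. (2024). These results require a consistent estimator of the conditional law of $C$ or of $T$, which is obtained from a model or from smoothness.

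The accepted reason is the curse of dimensionality of Robins and Ritov (1997). Van der Vaart and van der Laan conclude from it that modelling seems unavoidable, and expect time-dependence to make matters worse. They also remark, in their Section 3.1, that the monitoring hazard can usually be taken to depend on the current covariate value only. We keep this last assumption, and determine when anything more is needed.

Let $X=(X_s:0\le s\le1)$ be cadlag with values in a Polish space $\mathcal X$. Subjects not monitored before time 1 are examined at time 1. We assume that

$$
P(C\ge s\mid T,X)=e^{-A_s},\qquad A_s=\int_0^s\lambda(s',X_{s'})\,ds',\qquad \frac1a\le\lambda\le a, \tag{1.1}
$$

for $0\le s\le 1$, where $a\ge2$ is fixed and $\lambda$ is measurable. The function $\lambda$ cannot be estimated uniformly consistently. Nevertheless we obtain the following results.

* For an arbitrary covariate process and an arbitrary law of $T$ given $X$, the minimax $L_1$-risk is governed by one quantity, the *averaging dimension* $k(\varepsilon)$ of $X$. The risk tends to zero if and only if $k(\varepsilon)$ is finite for every $\varepsilon$. It does so polynomially if and only if $k(\varepsilon)$ is bounded by a polynomial in $1/\varepsilon$.
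* If any estimator is uniformly consistent, then so is the isotonic estimator of van der Vaart and van der Laan with a histogram substituted for $\lambda$.
* For rough covariates on a torus, and non-anticipating $T$ with a bounded density, the minimax exponent at a point is $\min\{1/3,1/(1+D)\}$. Thus the cube root rate is attainable in any dimension if the covariates are rough enough.

The curse of dimensionality in model (1.1) therefore comes from covariates that do not move randomly. When the covariate does move, an oscillating error in $\lambda$ cancels along the path of each subject. The path integrals of $\lambda$ can then be estimated, although $\lambda$ cannot.

Such cancellation is known in analysis as velocity averaging (Golse et al., 1988) and regularization by noise (Davie, 2007; Catellier and Gubinelli, 2016). Our roughness condition is a form of local nondeterminism (Berman, 1973), and Lemma 5.2 iterates a device of Fournier and Printems (2010). The estimators use calibration weights (Deville and Särndal, 1992), a second order correction on separate subsamples (Robins et al., 2008; Newey and Robins, 2018), and multilevel telescoping (Giles, 2008). The lower bounds perturb two nuisance parameters jointly, as in Robins et al. (2009). In the works on higher order corrections, smoothness of the nuisance parameters is an assumption. Here the regularity that is needed is derived from the motion of $X$.

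Section 2 treats general covariate processes and Section 3 rough ones. Sections 4 and 5 contain the lemmas on mixtures and on approximation. We write $Y_s=1\{T>s\}$, and $\theta(y)$ for $y$ truncated to $[-1,1]$. The notation $\lesssim$ hides a constant, which in Section 2 depends on $a$ only.

## 2 General Covariate Processes

For a bounded function $\varphi$ on $[0,1]\times\mathcal X$, let

$$
K_s\varphi=\int_0^s\varphi(s',X_{s'})\,ds',\qquad K=K_1,
$$

and let $\nu$ be the probability measure with $\int\varphi\,d\nu=EK\varphi$. The **averaging dimension** $k(\varepsilon)\in\{1,2,\dots,\infty\}$ is the least $k$ for which there are $z_1,\dots,z_k\in L_1(\nu)$ such that

$$
|\varphi|\le1,\quad \int\varphi z_j\,d\nu=0\ \ (j\le k)\qquad\Longrightarrow\qquad E|K\varphi|\le\varepsilon .
$$

It inverts the (weak-star) Gelfand widths of $K:L_\infty(\nu)\to L_1$.

For a bounded process $Z$, let $v^Z$ be the $\nu$-density of the measure $B\mapsto E\int_0^1Z_s1_B(s,X_s)\,ds$. Put $W=(C,X_C)$, with the convention that functions of $W$ vanish when $C=1$. By (1.1), on $\{C<1\}$ the variable $W$ has $\nu$-density $q$, and $E(Z_C\mid W)=m^Z(W)$ for every $Z$ determined by $(T,X)$, where

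$$
u=v^{e^{-A}},\qquad q=\lambda u,\qquad m^Z=v^{Ze^{-A}}/u. \tag{2.1}
$$

Note that $e^{-a}\le u\le1$. Define

$$
\mathcal V=\Big\{v:\ |v|\le1,\ \Big|\int\varphi v\,d\nu\Big|\le E\sup_s|K_s\varphi|\ \text{ for all bounded }\varphi\Big\}.
$$

By partial integration, $v^Z\in c\mathcal V$ whenever the supremum norm and the total variation of the paths of $Z$ add up to at most $c$.

We use the loss

$$
\int_0^1|\hat S-S|(s)\,ds+|\hat S-S|(1),
$$

which is equivalent to the $L_1$-distance under the law of $C$. For a given law of $X$, let $R_n$ be the minimax risk over all $\lambda$ in (1.1) and all conditional laws of $T\in[0,\infty]$ given $X$.

### 2.1 The Minimax Risk

**Theorem 2.1** *There is a universal constant $c_1$ such that the following hold for every covariate process and every $\varepsilon\in(0,1/2]$.*

*(a) If $k(\varepsilon)\le n\varepsilon^3$, then $R_n\lesssim\varepsilon\log(1/\varepsilon)$.*

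*(b) If $k(\varepsilon)>c_1n^2/\varepsilon^2$, then $R_n\gtrsim\varepsilon/\sqrt{\log(1/\varepsilon)}$.*

*In particular, $R_n=O(n^{-\alpha})$ for some $\alpha>0$ if and only if $k(\varepsilon)=O(\varepsilon^{-\beta})$ for some $\beta$.*

**Proof.** (a) Put $\eta=\varepsilon\log(1/\varepsilon)$, and divide $[0,1)$ into intervals $I$ of dyadic length $b\in(\varepsilon/2,\varepsilon]$. Let $\mathcal M$ consist of the ratios $v/v'$ with $v,v'\in c\mathcal V$ and $v'\ge e^{-a}$, for a sufficiently large $c=c(a)$. By Lemma 5.1, $\mathcal M$ contains an $O(\eta)$-net $\mathcal N_0$ in $L_1(\nu)$ with $\log|\mathcal N_0|\lesssim n\varepsilon^2\log(1/\varepsilon)$.

Let $\mathcal N$ consist of the products $\varsigma z$, where $z\in\mathcal N_0$ and $\varsigma(s)\in\{-1,1\}$ is constant on each $I$. Because $n\varepsilon^3\ge1$, its cardinality obeys the same bound. Hoeffding's inequality gives, for every fixed $f$ with $|f|\le a$,

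$$
E\max_{z\in\mathcal N}\big|(\mathbb P_n-P)(fz)(W)\big|\lesssim\eta. \tag{2.2}
$$

We split the sample into two halves, and let $\mathbb P_n$ denote the empirical measure of the half in use.

*The cumulative hazard.* With the first half, choose a hazard $\hat\lambda$ as in (1.1) that minimizes, to within $\varepsilon$,

$$
\max_{z\in\mathcal N}\Big|\mathbb P_nz(W)-\int z\hat q\,d\nu\Big|.
$$

Here $\hat A,\hat u,\hat q$ are computed from $\hat\lambda$ by (1.1) and (2.1). The search may be restricted to a finite set, so the choice is measurable. By (2.2), the variable $\Theta=\sup_{m\in\mathcal M}|\int m(q-\hat q)\,d\nu|$ satisfies $E\Theta\lesssim\eta$.

Condition on the first half, and set $e(s)=E|A_s-\hat A_s|$. Let $v=v^Z$ for $Z=\operatorname{sign}(A_s-\hat A_s)1_{[0,s]}$. Then

$$
e(s)=\int v(\lambda-\hat\lambda)\,d\nu=\int\frac vu(q-\hat q)\,d\nu+\int\frac vu\hat\lambda(\hat u-u)\,d\nu\lesssim\Theta+\int_0^se(s')\,ds'.
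$$

Gronwall's inequality yields

$$
\|\hat u-u\|_{L_1(\nu)}\le\sup_se(s)\lesssim\Theta. \tag{2.3}
$$

*The inverse hazard.* With the second half, choose weights $\omega_i\in[1/a,a]$ that minimize, to within $\varepsilon$,

$$
\max_{z\in\mathcal N}\Big|\mathbb P_n\,\omega z(W)-\int z\hat u\,d\nu\Big|. \tag{2.4}
$$

The weights depend on this half through the $W_i$ only. Since $\omega_i=1/\lambda(W_i)$ is a candidate, (2.2) and (2.3) show that (2.4) has expectation $O(\eta)$.

Put $U=(1-\Delta)e^{\hat A_C}$, and define

$$
\hat S=b^{-1}\mathbb P_n\,\omega U1\{C\in I\}\ \text{ on }I,\qquad \hat S(1)=\mathbb P_nU1\{C=1\}.
$$

Given the first half, the function $S_1(s)=EY_se^{\hat A_s-A_s}$ is uniformly within $O(\Theta)$ of $S$. The estimator $\hat S(1)$ is unbiased for $S_1(1)$, with variance $O(1/n)$.

Next, $E(U\mid W)=m(W)$ for $m=m^{Ye^{\hat A}}\in\mathcal M$. Conditioning on the $W_i$ shows that replacing $U$ by $m(W)$ changes $\hat S$ by $O((nb)^{-1/2})=O(\varepsilon)$ in expected $L_1$-norm. After this replacement, the $L_1$-distance between $\hat S$ and the interval averages of $S_1$ is

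$$
\max_\varsigma\Big|\mathbb P_n\,\omega(\varsigma m)(W)-\int\varsigma mu\,d\nu\Big|.
$$

Replace $m$ by its nearest point in $\mathcal N_0$, and $u$ by $\hat u$. This costs $O(\eta)$ in expectation, because the weights are bounded and $m$ does not depend on the second half. What remains is at most (2.4). Finally, the monotone function $S$ is within $L_1$-distance $b$ of its interval averages.

(b) Let $N=\lfloor c_1n^2/\varepsilon^2\rfloor$. By the definition of $k(\varepsilon)$ we can successively choose $\varphi_1,\dots,\varphi_N$, bounded by 1 and orthogonal in $L_2(\nu)$, with $E|K\varphi_j|>\varepsilon$. For a standard normal vector $\xi$, set $\zeta_\xi=N^{-1/2}\sum\xi_j\varphi_j$. At every point $\zeta_\xi$ is normal with variance at most 1, and

$$
E|K\zeta_\xi|=\sqrt{2/\pi}\;E\Big(N^{-1}\sum_j(K\varphi_j)^2\Big)^{1/2}\ge\tfrac34\varepsilon .
$$

Let $M=\sqrt{2\log(4/\varepsilon)}$ and $\varphi_\xi=\frac12\theta(\zeta_\xi/M)$. Pointwise $E|\zeta_\xi-2M\varphi_\xi|\le e^{-M^2/2}=\varepsilon/4$. Hence $E|K\varphi_\xi|\ge2\gamma$ for $\gamma=\varepsilon/(8M)$.

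By orthogonality, $\xi\mapsto\varphi_\xi\in L_2(\nu)$ has Lipschitz constant $1/(2M\sqrt N)$. Moreover $K$ is a contraction for the $L_2$-norms. For large $c_1$, Lemma 4.1 therefore applies, with $\tau=t=1$ and $\Psi$ degenerate at 1. It gives $R_n\ge\gamma/32-1/n$. The term $1/n$ can be absorbed, since a Bernoulli submodel shows that $R_n\gtrsim n^{-1/2}$.

For the last assertion, apply (a) with $\varepsilon$ a large multiple of $n^{-1/(\beta+3)}$, and (b) with $n$ a large multiple of $\varepsilon^{-2/\alpha}$. ∎

The theorem leaves a polynomial gap between the sample sizes in (a) and (b). Exact exponents are obtained in Section 3 under more structure.

### 2.2 Isotonization

The preceding estimator uses the law of $X$. For consistency this knowledge is unnecessary.

Take an increasing sequence of finite partitions $\mathcal Q_n$ of $[0,1]\times\mathcal X$ that generates the Borel sets, with $|\mathcal Q_n|=o(n)$. On each cell let $\hat\lambda$ be the number of monitoring events divided by the time at risk, computed from the first half of the sample and truncated to $[1/a,a]$ (with $0/0=1$). With the second half form

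$$
\mathbb S_n(t)=\mathbb P_n\frac{1\{C\le t,\ C<1\}(1-\Delta)}{\hat\lambda(W)e^{-\hat A_C}} .
$$

Let $\hat S_n$ be the left derivative of the least concave majorant of $\mathbb S_n$ on $[0,1]$, with $\hat S_n(1)$ defined as before. Apart from the sample splitting and the endpoint, this is the estimator of van der Vaart and van der Laan (2006) with their $F_n\equiv1$.

**Theorem 2.2** *For every covariate process the following statements are equivalent.*

*(i) $k(\varepsilon)<\infty$ for every $\varepsilon>0$.*

*(ii) $E|K\varphi_j|\to0$ whenever $\varphi_j\to0$ weak-star in $L_\infty(\nu)$.*

*(iii) $R_n\to0$.*

*(iv) The risk of $\hat S_n$ tends to zero, uniformly in $\lambda$ and in the law of $T$ given $X$.*

Statement (ii) is the compactness of $K:L_\infty(\nu)\to L_1$.

**Proof.** Under (i), $\mathcal V$ is totally bounded in $L_1(\nu)$ by Lemma 5.1. Weak-star convergence is then uniform on $\mathcal V$. Because $E|K\varphi|\le\sup_{\mathcal V}\int\varphi v\,d\nu$, this gives (ii). If (i) fails, there is an infinite bounded orthogonal sequence with $E|K\varphi_j|>\varepsilon$. By Bessel's inequality it contradicts (ii). Clearly (iv) implies (iii), and (iii) implies (i) by Theorem 2.1(b).

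It remains to derive (iv) from (i). A bar on $u$, $v$ or $q$ denotes the $\nu$-average over cells, and we set $\bar\lambda=\bar q/\bar u$. On a cell $Q$, the numerator and denominator of $\hat\lambda$ are averages of $[0,1]$-valued variables with means of order $\nu(Q)$. Thus $E|\hat\lambda-\bar\lambda|\lesssim(n\nu(Q))^{-1/2}$ on $Q$, and

$$
E\int|\hat\lambda-\bar\lambda|\,d\nu\lesssim\sqrt{|\mathcal Q_n|/n}\to0 .
$$

Both $\varphi=\lambda-\bar\lambda$ and $\varphi=\lambda/\bar\lambda-1$ satisfy $\int_Q\varphi u\,d\nu=0$ on every cell. For $v\in\mathcal V$ it follows that

$$
\Big|\int\varphi v\,d\nu\Big|=\Big|\int\varphi\,(v-u\bar v/\bar u)\,d\nu\Big|\lesssim\|v-\bar v\|_{L_1(\nu)}+\|u-\bar u\|_{L_1(\nu)} .
$$

This tends to zero uniformly, by martingale convergence and the total boundedness of $\mathcal V$.

The first choice of $\varphi$ gives $\sup_sE|\hat A_s-A_s|\to0$. The second then shows that the conditional mean of $\mathbb S_n(t)$, which is

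$$
E\int_0^tY_se^{\hat A_s-A_s}\frac{\lambda}{\hat\lambda}(s,X_s)\,ds,
$$

approaches $\mathbb S(t)=\int_0^tS$ in mean, uniformly over the model. The conditional variance is $O(1/n)$. As $\mathbb S_n$ is monotone and $\mathbb S$ is 1-Lipschitz, $\kappa=\sup|\mathbb S_n-\mathbb S|$ tends to zero in mean, uniformly as well.

The concave majorant is also within $\kappa$ of $\mathbb S$. Therefore, for $h\le t\le1-h$,

$$
S(t+h)-2\kappa/h\le\hat S_n(t)\le S(t-h)+2\kappa/h .
$$

On each of the two end intervals, $\hat S_n$ is nonnegative with integral at most $h+2\kappa$. Hence $\int|\hat S_n-S|\lesssim h+\kappa/h$ for every $h<1/2$. The value at 1 is handled as before. ∎

### 2.3 Examples

**Example (Joint densities).** Suppose that for almost all $(s,s')$ the law of $(X_s,X_{s'})$ is absolutely continuous relative to the product of its marginals. For $\mathcal X=\mathbb R^d$ a joint Lebesgue density suffices. Then $E(K\varphi)^2=\int(\varphi\otimes\varphi)f\,d(\nu\otimes\nu)$ for some integrable $f$. Approximating $f$ by finite sums of product functions proves (ii). No Markov property, smoothness of densities, or roughness of paths is involved.

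**Example (Linear paths).** Let $X_s=X_0+sV$ modulo $\mathbb Z^d$, with $X_0$ uniform and $V$ an independent standard normal vector. Times with $|s-s'|\le\varepsilon^2$ contribute $O(\varepsilon^2)$ to $E(K\varphi)^2$. Elsewhere the density $f$ has a Lipschitz constant polynomial in $1/\varepsilon$. Take for the $z_j$ the indicators of cubes of polynomially small side. This shows that $k(\varepsilon)$ grows polynomially, so that $R_n$ decreases polynomially.

**Example (Frozen coordinates).** Suppose that a coordinate of $X$ is constant on a fixed time interval, and has a continuous distribution there. Rademacher functions of this coordinate, restricted to the interval, violate (ii). This recovers the phenomenon of Robins and Ritov. A continuous baseline covariate in the hazard must still be modelled.

Failure of (i) is not an effect of the endpoint. Since $|K\varphi-K_\tau\varphi|\le1-\tau$, it implies failure on $[0,\tau]$ for some $\tau<1$. The proof of Theorem 2.1(b) then rules out uniformly consistent estimation of each $S(t)$ with $t>\tau$.

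Finally, $\lambda$ itself is never uniformly estimable. Let $\lambda_j=1+\frac12\operatorname{sign}\sin(2\pi js)$. Every integrable $f$ satisfies $\liminf_j\|f-\lambda_j\|_{L_1(\nu)}\ge1/2$, and for fixed $n$ the likelihood ratios relative to $\lambda\equiv1$ are bounded. So under $\lambda_j$ any estimator errs by at least $1/4$, with probability tending to one as $j\to\infty$.

## 3 Rough Covariates

Now let $X$ take values in $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, which avoids conditions on tails. Let it be adapted to a filtration $(\mathcal F_s)$, which may contain unobserved variables. Fix $H_1,\dots,H_d>0$ and an integer $\ell>2/\min H_i$, and put $D=\sum H_i$. Norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to Lebesgue measure on $\mathbb T^d$, at a fixed time.

We assume that $X_s$ has a density $p_s$, and for $s'<s$ a conditional density $p_{s',s}$ given $\mathcal F_{s'}$. Both are to be smooth in $s$ and in the space variable, with

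$$
1/a\le p_s\le a,\qquad \|\partial_sp_s\|_1+\|\partial_i^\ell p_s\|_1\le a, \tag{3.1}
$$

$$
\|\partial_i^\ell p_{s',s}\|_1\le a(s-s')^{-\ell H_i},\qquad E\exp\big\{(s-s')\|\partial_sp_{s',s}\|_1/a\big\}\le2 . \tag{3.2}
$$

Thus in time $r$ coordinate $i$ acquires fresh randomness of size at least $r^{H_i}$. For the lower bound we assume that it moves no further:

$$
\text{the variables }\ \operatorname{dist}(X^i_s,X^i_{s'})/|s-s'|^{H_i}\ \text{ are uniformly tight.} \tag{3.3}
$$

The conditions hold, for some $a$, in the following cases.

* The starting point is uniform, and the coordinates move as independent fractional Brownian motions with Hurst indices $H_i$. In the moving average representation the conditional law is normal, with standard deviation proportional to $(s-s')^{H_i}$. The $s$-derivative of its mean is centered normal, with standard deviation $O((s-s')^{H_i-1})$. This gives (3.2).
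* Some or all of these coordinates are replaced by symmetric stable processes of index $1/H_i$. Here (3.2) follows by scaling.
* The process is a uniformly elliptic diffusion with smooth coefficients and a smooth positive initial density, or a subvector of one. Here $H_i=1/2$, by the derivative bounds for fundamental solutions (Friedman, 1964, Chapter 9).

The model consists of all $\lambda$ in (1.1) and all stopping times $T>0$ with $|S(s)-S(s')|\le a|s-s'|$. Independent random variables may be adjoined to $\mathcal F_0$. So $T$ may depend in any way on the covariate history and on hidden frailties. Fix $t\in(0,1)$, and let $R_n(t)$ be the minimax mean absolute error for $S(t)$.

**Theorem 3.1** *Under (3.1)–(3.3) there is a constant $c$ such that, for large $n$,*

$$
n^{-1/3}+n^{-1/(1+D)}\ \lesssim\ R_n(t)\ \lesssim\ n^{-1/3}+n^{-1/(1+D)}(\log n)^c .
$$

*The upper bound is attained by the isotonic estimator $\hat S_n(t)$ of Section 3.2. This estimator uses only $a,\ell,H_1,\dots,H_d$, and the bound is uniform over all covariate processes satisfying (3.1)–(3.2).*

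For diffusions the cube root rate is therefore attainable if $d\le3$, attainable up to logarithms if $d=4$, and unattainable if $d\ge5$. We do not know whether a logarithmic factor is necessary when $D\ge2$.

In the rest of this section $v^Z,u,q$ are densities relative to Lebesgue measure instead of $\nu$. The identities (2.1) are unchanged, and $u$ and $q$ lie between known positive constants.

**Theorem 3.2** *Assume (3.1)–(3.2) with $D<2$. Fix an element of the model such that $S$ is differentiable at $t$ with $S'(t)<0$, and $\|\lambda(s,\cdot)-\lambda(t,\cdot)\|_1\to0$ as $s\to t$. Then $n^{1/3}(\hat S_n(t)-S(t))$ converges in distribution to*

$$
-S'(t)\operatorname*{argmax}_{h\in\mathbb R}\big\{\sigma\mathbb B(h)+\tfrac12S'(t)h^2\big\},
$$

*where $\mathbb B$ is a two-sided standard Brownian motion and*

$$
\sigma^2=\int\operatorname{var}\big(Y_te^{A_t}\mid X_t=x,\,C\ge t\big)\frac{u(t,x)}{\lambda(t,x)}\,dx .
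$$

The limit has the form found in Theorem 3.1 of van der Vaart and van der Laan (2006). Here no rate or entropy conditions are imposed, and $\lambda$ need not be continuous in the covariate.

### 3.1 Preliminary Estimators

We write $\lessapprox$ for an inequality up to a constant times a power of $\log n$, uniformly over the model.

For $r\le1$, divide $\mathbb T^d$ into boxes with sides $1/\lceil r^{-H_i}\rceil$. Let $\pi_r$ be the orthogonal projection onto the functions that are, on each box, polynomials of degree less than $\ell$ in every coordinate. Its kernel $\pi_r(x,y)$ is $O(r^{-D})$ and vanishes unless $x,y$ are in the same box. Hence $\pi_r$ is bounded on $L_1$ and on $L_\infty$. As it is a product of one-dimensional projections,

$$
\|f-\pi_rf\|_1\lesssim\sum_ir^{\ell H_i}\|\partial_i^\ell f\|_1 . \tag{3.4}
$$

Set aside four auxiliary samples of size $n_0=\lfloor n/\log n\rfloor$. The main sample has the remaining size $n_1\sim n$. Choose $\delta=2^{-J}$ such that

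$$
n_0\delta^{1+D}\asymp\log^2n,\qquad\text{and put}\qquad \rho_n=\delta+n^{-1/2}.
$$

Let $t_k=k\delta$. A *cell* is the product of an interval $[t_k,t_{k+1})$ and a box of $\pi_\delta$. Let $\bar\pi$ be $\pi_\delta$ followed by averaging over these intervals.

Call a process $Z$ *slow* if it is adapted, $Z_0$ is nonrandom, $|Z|\lesssim1$, and $E|Z_s-Z_{s'}|\lesssim|s-s'|$. Examples are $Y$, $e^{\pm A}$, $s\mapsto K_s\varphi$ for bounded $\varphi$, and their products. Lemma 5.2 shows that $v^Z$ and $m^Z$ are well approximated by the projections when $Z$ is slow. We apply it conditionally on the auxiliary samples, and write $E'$ for expectation over a new pair $(T,X)$.

*The density at risk.* From an auxiliary sample compute

$$
u^\circ(s,x)=n_0^{-1}\sum_l1\{C_l\ge s\}\pi_\delta(x,X_{l,s}).
$$

Let $\hat u$ be $u^\circ$ truncated at half the lower bound and twice the upper bound for $u$. The mean of $u^\circ$ is $\pi_\delta u$, and its variance is $O(1/(n_0\delta^D))=O(\delta)$. Also $|\hat u-u^\circ|\lesssim|u^\circ-u|^2$. By Lemma 5.2(i), at every time and for every fixed $f$ with $|f|\lesssim1$,

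$$
E\|\hat u-u\|_2^2\lessapprox\delta,\qquad E\Big|\int f(\hat u-u)\,dx\Big|\lessapprox\rho_n . \tag{3.5}
$$

For the second bound, note that $\int fu^\circ dx$ is an average of bounded variables. Samples 1, 2 and 4 provide three such estimators $\hat u_1,\hat u_2,\hat u_4$.

*The cumulative hazard.* From sample 1 compute $q^\circ=n_0^{-1}\sum_l\bar\pi(\cdot,W_l)$. Let $\hat q$ be $q^\circ$ truncated in absolute value at twice a known bound for $|\bar\pi q|$. Put $\hat\lambda=\hat q/\hat u_1$ and $\hat A_s=K_s\hat\lambda$. Then

$$
\sup_sE(\hat A_s-A_s)^2\lessapprox\delta . \tag{3.6}
$$

To see this, apply $K_s$ to

$$
\hat\lambda-\lambda=\frac{\bar\pi q-q}{u}+\frac{q^\circ-\bar\pi q}{u}+\frac{\hat q-q^\circ}{u}+\hat q\Big(\frac1{\hat u_1}-\frac1u\Big).
$$

The first term is covered by Lemma 5.2(ii), and the fourth by (3.5). Given $X$, the second gives a centered average of $n_0$ independent variables. By the Cauchy–Schwarz inequality their second moment is at most a multiple of

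$$
\delta\int_0^1E\,\bar\pi\big((s',X_{s'}),W_l\big)^2ds'\lesssim\delta^{-D},
$$

so this term contributes $O(\delta)$. The third term is negligible, because by Bernstein's inequality truncation at a given point has probability $O(e^{-c\log^2n})$.

*The inverse hazard.* On each cell $Q$, let $\omega$ be the polynomial in $x$ determined by the main sample through

$$
n_1^{-1}\sum_{W_i\in Q}\omega(W_i)z(W_i)=\int_Qz\,\hat u_4\qquad\text{for all polynomials }z. \tag{3.7}
$$

The degrees are those of $\pi_\delta$. Let $\mathbf z$ be a polynomial basis that is orthonormal for the uniform law on $Q$, and put

$$
G_Q=(n_1|Q|)^{-1}\sum_{W_i\in Q}\mathbf z\mathbf z^{\mathsf T}(W_i).
$$

Let $\Omega$ be the event that the eigenvalues of all $G_Q$ lie between half the lower bound and twice the upper bound for $q$. By Bernstein's inequality $P(\Omega^c)$ decreases faster than any power of $n$. We set $\omega=0$ outside $\Omega$, so that always $|\omega|\lesssim1$.

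For an interval $I$ with endpoints on the grid, define

$$
M_I(Z)=\frac1{n_1|I|}\sum_{C_i\in I}\omega(W_i)Z_{i,C_i}.
$$

Let $M_I^0(Z)$ be the same sum with $Z_{i,C_i}-m^Z(W_i)$ in place of $Z_{i,C_i}$. If $Z$ is slow and is determined by $(T,X)$ and samples 1 and 2, then

$$
E\Big|M_I(Z)-M_I^0(Z)-\frac1{|I|}\int_IE'Z_se^{-A_s}ds\Big|\lessapprox\rho_n,\qquad EM_I^0(Z)^2\lesssim\frac{\sup_{s\in I}EZ_s^2}{n|I|}. \tag{3.8}
$$

For the first bound, apply (3.7) with $z=\bar\pi m^Z$. Replacing $z$ by $m^Z$ on both sides costs $\lessapprox\delta$, by Lemma 5.2(i). Replacing $\hat u_4$ by $u$ costs $\lessapprox\rho_n$, by (3.5). Finally $\int m^Zu\,dx=E'Z_se^{-A_s}$. For the second bound, let $\mathcal G$ be generated by the auxiliary samples and all $W_i$. Given $\mathcal G$, the terms of $M_I^0(Z)$ are independent and centered.

### 3.2 Correction and Isotonization

By (3.6), weighting with $e^{\hat A}$ leaves an error of order $\sqrt\delta$. We reduce it to order $\delta$ by estimating $A-\hat A$ at finer resolutions. Finer components are smaller but noisier, and we average them over longer windows of monitoring times.

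Let $\tau\le(1+t)/2$ be a grid point. For $j=0,\dots,J$ put

$$
r_j=2^{-j}\delta,\qquad I_j=[\tau,(\tau+2^j\delta)\wedge1).
$$

With $N_l(s)=1\{C_l\le s\}$, compute from sample 3 the following function of a path $X$:

$$
\hat B_j=\frac1{n_0}\sum_l\int_0^\tau\frac{\pi_{r_j}(X_s,X_{l,s})}{\hat u_2(s,X_{l,s})}\Big(dN_l(s)-1\{C_l\ge s\}\hat\lambda(s,X_{l,s})\,ds\Big).
$$

Set $\hat B_{-1}=0$ and $V_s=Y_se^{\hat A_s}$, and define

$$
\tilde S(\tau)=M_{I_0}(V)+\sum_{j=0}^JM_{I_j}\big(V(\hat B_j-\hat B_{j-1})\big).
$$

All terms are observable, since $C\ge\tau$ on every $I_j$.

**Lemma 3.3** *We have $\tilde S(t_k)=S(t_k)+\varepsilon_k+e_k$, where $\varepsilon_k=M^0_{[t_k,t_{k+1})}(Ye^A)$ and $E|e_k|\lessapprox\rho_n$. Given $\mathcal G$, the $\varepsilon_k$ are independent and centered. Moreover $E\varepsilon_k^2\lesssim1/(n\delta)$.*

**Proof.** The assertions on $\varepsilon_k$ follow from (3.8) and the disjointness of the intervals. Let $\tau=t_k$. The mean of $\hat B_j$ over sample 3 is

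$$
B_j=K_\tau\pi_{r_j}\psi,\qquad\psi=(\lambda-\hat\lambda)u/\hat u_2 .
$$

(1) We first replace $\hat B_j$ by $B_j$. Let $j'\in\{j-1,j\}$ be nonnegative, and condition on everything except sample 3. Then $M_{I_j}(V(\hat B_{j'}-B_{j'}))$ is a centered average with variance $\lesssim n_0^{-1}\int_0^\tau\|f(s,\cdot)\|_2^2\,ds$, where

$$
f(s,y)=\frac1{n_1|I_j|}\sum_{C_i\in I_j}\omega(W_i)V_{i,C_i}\pi_{r_{j'}}(X_{i,s},y).
$$

Now $|f(s,y)|$ is at most a multiple of $(n|I_j|r_j^D)^{-1}$ times a binomial count with mean $O(n|I_j|r_j^D)$. Thus $Ef^2\lesssim1+(n|I_j|r_j^D)^{-1}$. Since $|I_j|\asymp2^j\delta$ and $n\delta^{1+D}\ge1$, the variance has expectation

$$
\lessapprox n^{-1}\big(1+2^{j(D-1)}\big)\lesssim n^{-1}\big(1+\delta^{1-D}\big)\lesssim\rho_n^2 .
$$

There are only $O(\log n)$ such terms.

(2) Put $\Gamma_j=B_j-B_{j-1}$, with $B_{-1}=0$. Lemma 5.2(ii) gives $E(B_j-K_\tau\psi)^2\lessapprox r_j$. Furthermore,

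$$
K_\tau\psi=A_\tau-\hat A_\tau+K_\tau\big[(\lambda-\hat\lambda)(u/\hat u_2-1)\big] \tag{3.9}
$$

has second moment $\lessapprox\delta$, by (3.5) and (3.6). Hence $E\Gamma_j^2\lessapprox r_j$ for all $j\ge0$.

If $K_\tau$ is read as $K_{s\wedge\tau}$, the process $V_s\Gamma_j$ is slow, and (3.8) applies. The centered part $M^0_{I_j}(V\Gamma_j)$ has second moment $\lessapprox r_j/(n2^j\delta)\le1/n$. By (3.6) the same bound holds for $M^0_{I_0}(V)-\varepsilon_k$.

On $I_j$, the process $V_se^{-A_s}$ differs from its value at $\tau$ by $O(\sqrt{2^j\delta})$ in $L_2$. Replacing $s$ by $\tau$ in $E'V_se^{-A_s}\Gamma_j$ therefore costs $\lessapprox\sqrt{2^j\delta r_j}=\delta$. For the leading term $E'V_se^{-A_s}$ on $I_0$ the cost is $O(\delta)$ as well. The sum over $j$ now telescopes, and $r_J=\delta^2$. Up to an error with mean absolute value $\lessapprox\rho_n$, we find that $\tilde S(\tau)-\varepsilon_k$ equals

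$$
E'\,Y_\tau e^{\hat A_\tau-A_\tau}(1+K_\tau\psi).
$$

(3) Insert (3.9). Its last term contributes $\int_0^\tau\int f(u/\hat u_2-1)\,dx\,ds$, for a bounded $f$ that is independent of sample 2. This is $\lessapprox\rho_n$ in mean by (3.5), because

$$
u/\hat u_2-1=(u-\hat u_2)/u+O\big((u-\hat u_2)^2\big).
$$

What remains is $E'Y_\tau e^{-y}(1+y)$ with $y=A_\tau-\hat A_\tau$. It equals $S(\tau)+O(E'y^2)$, and (3.6) completes the proof. ∎

Let $t\in[t_{k_0},t_{k_0+1})$. Our estimator is the decreasing isotonic regression

$$
\hat S_n(t)=\min_{k\le k_0}\ \max_{l\ge k_0}\ \frac1{l-k+1}\sum_{i=k}^l\tilde S(t_i),
$$

with all grid points restricted to $[0,(1+t)/2]$.

**Proof of Theorem 3.1.** *Upper bound.* Deleting the $e_i$ changes $\hat S_n(t)$ by at most the largest average of $|e_i|$ over an interval containing $k_0$. This is at most a constant times a sum of $O(\log n)$ averages over dyadic neighborhoods of $k_0$. Its mean is therefore $\lessapprox\rho_n$.

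After this deletion, take $k=k_0-N$ with $N=\lceil n^{-1/3}/\delta\rceil$. This bounds the estimator from above by

$$
S(t)+O(N\delta)+\max_{l\ge k_0}\frac{|\varepsilon_k+\dots+\varepsilon_l|}{l-k+1}.
$$

By Doob's inequality on dyadic ranges of $l-k$, the maximum has second moment $O(1/(n\delta N))=O(n^{-2/3})$. The choice $l=k_0+N$ gives the corresponding bound from below.

*Lower bound.* Take $\lambda\equiv1$ and $T$ independent of $X$. Compare $S_0(s)=1-s/2$ with $S_0(s)+\frac12(n^{-1/3}-|s-t|)_+$. The Kullback–Leibler divergence between the samples is bounded, whence $R_n(t)\gtrsim n^{-1/3}$.

For the second term we use Lemma 4.1, with $\tau=t/2$ and $\Psi$ uniform on $[\tau,\tau+1]$. The survival times in that lemma belong to the present model.

Let $\chi\not\equiv0$ be smooth, supported inside the unit cube, bounded by 1, and orthogonal to the polynomials used in $\pi_r$. An $\ell$-th partial derivative of a suitable bump function will do. Let $\chi_B$ be its copy on a box $B$ of $\pi_r$. Divide $[0,\tau)$ into equal intervals $I$ of length between $\alpha r/2$ and $\alpha r$, for a small constant $\alpha$, and set

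$$
\varphi_\xi=\tfrac12\sum_{I,B}\theta(\xi_{I,B})\varphi_{I,B},\qquad\varphi_{I,B}(s,x)=1_I(s)\chi_B(x).
$$

The supports are disjoint, so $\xi\mapsto\varphi_\xi\in L_2(\nu)$ has Lipschitz constant $O(r^{(1+D)/2})$.

Consider the operator

$$
f\mapsto E\big((f-\pi_rf)(X_s)\mid\mathcal F_{s'}\big)=\int f\,(p_{s',s}-\pi_rp_{s',s}).
$$

It is bounded between the $L_1$-spaces. By (3.2) and (3.4), its norm between the $L_\infty$-spaces is $\lesssim1\wedge(r/(s-s'))^{2\beta}$, where $\beta=\ell\min H_i/2>1$. The Riesz–Thorin theorem bounds its $L_2$-norm by a multiple of $1\wedge(r/(s-s'))^\beta$. Consequently, if $\pi_r\varphi=0$,

$$
E(K\varphi)^2\lesssim\iint\Big(1\wedge\frac r{|s-s'|}\Big)^{\beta}\|\varphi(s,\cdot)\|_2\|\varphi(s',\cdot)\|_2\,ds\,ds'\lesssim r\int\varphi^2d\nu . \tag{3.10}
$$

In the other direction, let $s$ be the left endpoint of $I$, and let $B$ be the box containing $X_s$. By (3.1), $E|\chi_B(X_s)|\ge\|\chi\|_1/a$. If $\alpha$ is small, (3.3) shows that $E|\chi_B(X_{s'})-\chi_B(X_s)|\le\|\chi\|_1/(2a)$ for all $s'\in I$, uniformly in $r$. Hence $E\max_B|K\varphi_{I,B}|\gtrsim r$. The inequalities of Khintchine and Jensen give

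$$
E|K\varphi_\xi|\gtrsim E\Big(\sum_{I,B}(K\varphi_{I,B})^2\Big)^{1/2}\ge\Big(\sum_I\big(E\max_B|K\varphi_{I,B}|\big)^2\Big)^{1/2}\gtrsim\sqrt r .
$$

We may thus take $\gamma\asymp\sqrt r$. By (3.10), condition (4.1) holds when $r$ is a small multiple of $n^{-2/(1+D)}$. The lemma yields $R_n(t)\gtrsim n^{-1/(1+D)}$. ∎

**Proof of Theorem 3.2.** As $D<2$, the $e_k$ contribute $o_P(n^{-1/3})$ and may be deleted. Let $\mathbb B_n(h)$ be $n^{2/3}$ times the integral from $t$ to $t+hn^{-1/3}$ of the step function with values $\varepsilon_k$. Given $\mathcal G$, this process interpolates sums of independent centered terms of size $O(n^{-1/3})$.

Let $I$ be a grid interval of length $\sim hn^{-1/3}$ within $O(n^{-1/3})$ of $t$. The conditional variance of the corresponding increment of $\mathbb B_n$ is

$$
\frac{h+o(1)}{n_1|I|}\sum_{C_i\in I}\omega(W_i)^2\kappa(W_i),\qquad\kappa=m^{Ye^{2A}}-\big(m^{Ye^A}\big)^2 . \tag{3.11}
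$$

Write $u_Q,q_Q$ for the averages of $u,q$ over a cell $Q$. On $\Omega$, (3.7) gives

$$
\sup_Q|\omega-u_Q/q_Q|\lesssim\|G_Q-q_Q\mathrm{Id}\|+\frac1{|Q|}\int_Q|\hat u_4-u_Q| .
$$

The first term has mean $\lesssim|Q|^{-1}\int_Q|q-q_Q|+(n|Q|)^{-1/2}$.

By Lemma 5.2(i) and the assumption on $\lambda$, the functions $u,q,\kappa$ at times in $I$ converge in $L_1$ to their values at $t$. Box averages of a fixed integrable function converge to it in $L_1$. Together with (3.5), this shows that the preceding bounds, averaged over the cells in $I\times\mathbb T^d$, tend to zero in mean. The average of $|u_Q/q_Q-1/\lambda|$ tends to zero for the same reason.

On $\Omega$ each cell contains $O(n|Q|)$ observations. We may therefore replace $\omega$ by $1/\lambda$ in (3.11), which then converges in probability to

$$
h\int\frac{\kappa q}{\lambda^2}(t,x)\,dx=h\sigma^2 .
$$

The functional central limit theorem for independent arrays gives $\mathbb B_n\rightsquigarrow\sigma\mathbb B$ on compact sets.

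The estimator is the slope at $t$ of the least concave majorant of the primitive of the step function $S(t_k)+\varepsilon_k$. After centering and rescaling, this primitive is $\mathbb B_n$ plus a deterministic drift. The drift converges to $\frac12S'(t)h^2$ on compact sets. Since $S$ is monotone and $S'(t)<0$, it is at most $-ch^2+o(1)|h|$ on its whole domain. Doob's inequality gives $E\sup_{|h|\le M}\mathbb B_n(h)^2\lesssim M$ for $M\ge1$.

Summing Chebyshev bounds over dyadic shells shows that the maximizer of the rescaled primitive minus $xh$ is bounded in probability, for every $x$. The argmax theorem (van der Vaart and Wellner, 1996, Theorem 3.2.2) gives its convergence in distribution. The switching relation between slopes and maximizers, and the stationarity of the increments of $\mathbb B$, now yield the assertion, as in van der Vaart and van der Laan (2006, proof of Theorem 2.2). ∎

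## 4 Mixtures

Both lower bounds rest on the following lemma, which holds for an arbitrary covariate process. Let $\xi$ be a standard normal vector independent of $X$. Let $\tau\le t\le1$, and let $\Psi$ be the distribution function of a law on $[\tau,\infty)$.

**Lemma 4.1** *There is a universal $c_0\in(0,1]$ with the following property. Suppose that $\varphi_\xi$ is odd in $\xi$, bounded by $1/2$, and zero after time $\tau$. Suppose also that $E|K\varphi_\xi|\ge2\gamma>0$ and*

$$
\|\varphi_\xi-\varphi_{\xi'}\|_{L_2(\nu)}+\gamma^{-1}\big(E_X(K\varphi_\xi-K\varphi_{\xi'})^2\big)^{1/2}\le\frac{c_0}n|\xi-\xi'|. \tag{4.1}
$$

*Then every estimator of $S(t)$ has maximal risk at least $\Psi(t)(\gamma/32-1/n)$ over the distributions with*

$$
\lambda=1+\varphi_\xi,\qquad P(T\le s\mid X)=\Psi(s)\frac{2+h(X^\tau)}4,\qquad|h|\le1 .
$$

**Proof.** Put $L_\xi=K\varphi_\xi$, and

$$
h_\xi=\theta(L_\xi/\gamma),\qquad h^*=\frac{E_\xi h_\xi e^{-L_\xi}}{E_\xi e^{-L_\xi}} .
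$$

We compare the families $(1+\varphi_\xi,h_\xi)$ and $(1+\varphi_\xi,h^*)$.

Generate $T$ by first drawing a Bernoulli variable $B$ with mean $(2+h)/4$. Then draw $T$ from $\Psi$ if $B=1$, and set $T=\infty$ otherwise. We reveal the whole path $X$, the time $C$, and also $B$ if $C\ge\tau$. The original observation can be simulated from these data.

As dominating measure take the product of the law of $X$, Lebesgue measure plus a unit mass at 1, and counting measure for $B$ when it is revealed. The density $p_\xi$ of one observation is

$$
\big(1+\varphi_\xi(c,X_c)\big)e^{-c-K_c\varphi_\xi}\quad(c<\tau),\qquad\qquad e^{-c-L_\xi}\,\frac{2\pm h}4\quad(c\ge\tau).
$$

By the choice of $h^*$, the two families have the same mean density $\bar p=E_\xi p_\xi$. All densities lie between universal positive constants. By (4.1), the map $\xi\mapsto p_\xi\in L_2$ has Lipschitz constant $O(c_0/n)$ in both families.

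Let $\xi'$ be an independent copy of $\xi$, and put $\Lambda=\int(p_\xi-\bar p)(p_{\xi'}-\bar p)/\bar p$. For fixed $\xi'$, this is a centered function of $\xi$ with Lipschitz constant $O(c_0/n)$. Gaussian concentration gives

$$
1+\chi^2\big(E_\xi p_\xi^{\otimes n},\bar p^{\otimes n}\big)=E(1+\Lambda)^n\le Ee^{n\Lambda}\le e^{O(c_0^2)} .
$$

For small $c_0$, the two mixtures are thus within total variation distance $1/2$ of each other.

In the first family, $E_Xh_\xi$ is odd in $\xi$ and $(1/n)$-Lipschitz, so its mean absolute value is at most $1/n$. In the second family, symmetry and the inequality $y\,\theta(y/\gamma)\ge|y|-\gamma$ give

$$
-E_Xh^*=E_X\frac{E_\xi h_\xi\sinh L_\xi}{E_\xi\cosh L_\xi}\ge\tfrac12Eh_\xi L_\xi\ge\gamma/2 .
$$

Since $S(t)=1-\Psi(t)(2+E_Xh)/4$, the two Bayes risks add up to at least $\Psi(t)(\gamma/16-1/(4n))$. ∎

## 5 Approximation

The first lemma concerns the general setting of Section 2.

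**Lemma 5.1** *Let $\varepsilon\le1/2$ and $k=k(\varepsilon)<\infty$. Then $\mathcal V$ can be covered by $\exp\{O(k\varepsilon^{-1}\log(1/\varepsilon))\}$ balls in $L_1(\nu)$ of radius $O(\varepsilon\log(1/\varepsilon))$.*

**Proof.** Let $z_1,\dots,z_k$ be as in the definition of $k(\varepsilon)$. Let $\mathcal E$ be the span of the functions $z_j1_I$, where $I$ runs over the dyadic time intervals of length $b\in(\varepsilon/2,\varepsilon]$. Its dimension is at most $2k/\varepsilon$.

Suppose that $|\varphi|\le1$ and that $\varphi$ annihilates $\mathcal E$. Fix a dyadic partition into intervals of a common length at least $b$, and let $\varsigma$ take independent random signs on them. Then $\varsigma\varphi$ annihilates every $z_j$. By Khintchine's inequality,

$$
E\max_I|K(\varphi1_I)|\le E\Big(\sum_IK(\varphi1_I)^2\Big)^{1/2}\lesssim E|K(\varsigma\varphi)|\le\varepsilon .
$$

Every interval $[0,s]$ consists of at most one interval from each of these partitions, and a remainder shorter than $b$. Hence $E\sup_s|K_s\varphi|\lesssim\varepsilon\log(1/\varepsilon)$.

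By the Hahn–Banach theorem, every $v\in\mathcal V$ is therefore within $O(\varepsilon\log(1/\varepsilon))$ of $\mathcal E$. Its best approximation has norm at most 2. The ball of radius 2 in $\mathcal E$ is covered by $(5/\varepsilon)^{\dim\mathcal E}$ balls of radius $\varepsilon$. ∎

The second lemma concerns the setting of Section 3. It converts regularity in time into regularity in the covariate.

**Lemma 5.2** *Assume (3.1)–(3.2), and let $n^{-2}\le r\le1$.*

*(i) Let $f=\Phi(v^{Z_1},\dots,v^{Z_j})$, for slow processes $Z_1,\dots,Z_j$ and a fixed smooth function $\Phi$. Then, uniformly in time,*

$$
\|f-\pi_rf\|_1\lessapprox r,\qquad\|f-\bar\pi f\|_1\lessapprox\delta,\qquad\|f(s,\cdot)-f(s',\cdot)\|_1\lessapprox r\quad(|s-s'|\le r).
$$

*In particular this applies to $u$, $v^Z/u$ and $m^Z$, for slow $Z$.*

*(ii) For every measurable $f$ with $|f|\lesssim1$, uniformly in $s$,*

$$
E\big(K_s(f-\pi_rf)\big)^2\lessapprox r,\qquad E\big(K_s[(f-\bar\pi f)/u]\big)^2\lessapprox\delta .
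$$

**Proof.** (i) First consider $f=v^Z$. Fix $s$, and put $s_j=(s-2^jr)_+$. For $s'\in[s,s+r]$, let $w_{s'}$ be the density of the measure $E(Z_{s_0};X_{s'}\in\cdot)$. It is bounded, and

$$
\|v^Z(s',\cdot)-w_{s'}\|_1\le E|Z_{s'}-Z_{s_0}|\lesssim r .
$$

By telescoping,

$$
w_{s'}=Z_0\,p_{s'}+\sum_{j:\,s_j>0}E\big[(Z_{s_j}-Z_{s_{j+1}})\,p_{s_j,s'}\big].
$$

In the $j$-th term the increment is bounded and has mean absolute value $O(2^jr)$, while $s'-s_j\ge2^jr$. Hence

$$
\|\partial_i^\ell w_{s'}\|_1\lesssim1+\sum_j(2^jr)^{1-\ell H_i}\lesssim r^{1-\ell H_i}. \tag{5.1}
$$

For the time derivative, split each expectation according to whether $(s'-s_j)\|\partial_{s'}p_{s_j,s'}\|_1$ exceeds a large multiple of $\log n$. By (3.2), each term has a time derivative of $L_1$-norm $O(\log n)$. There are $O(\log n)$ terms, so $\|w_{s'}-w_s\|_1\lessapprox r$. This proves the third assertion for $v^Z$, and hence for $f$.

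The bound (5.1) is preserved when $\Phi$ is applied to such approximations. Indeed, for a bounded function $w$ on the circle, the Gagliardo–Nirenberg inequality (Nirenberg, 1959) gives

$$
\|w^{(j)}\|_{\ell/j}\lesssim\big(1+\|w^{(\ell)}\|_1\big)^{j/\ell},\qquad1\le j\le\ell .
$$

Combine this with the chain rule and Hölder's inequality along each line in direction $i$, and integrate over the other coordinates.

The first assertion now follows from (3.4), and the second from the first and the third. To cover division by $u$, choose a smooth function that agrees with the reciprocal on the range of $u$.

(ii) Let $\varphi=f-\pi_rf$. The process $Z_s=K_s\varphi$ is slow. Since $\pi_r$ is self-adjoint, (i) gives

$$
EZ_s^2=2\int_0^s\!\!\int\varphi\,v^Z=2\int_0^s\!\!\int f\,(v^Z-\pi_rv^Z)\lessapprox r .
$$

For $\varphi=(f-\bar\pi f)/u$, the same computation applies at grid points, with $\bar\pi$ in place of $\pi_r$ and $v^Z/u$ in place of $v^Z$ in the last integral. Between grid points $Z$ changes by $O(\delta)$. ∎
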